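# Matchings and the Size of the Dual of a Monotone Discrete Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual of a monotone function can be exponentially larger than the function itself. The standard example is the matching $x_1x_2\vee\cdots\vee x_{2k-1}x_{2k}$. We show that, up to quasi-polynomial factors, every large dual is explained by this example. Let $f$ be a non-constant monotone discrete function of $n$ variables, let $N=n\,|\min T(f)|+2$, and let $\nu$ be the number of pairs in the largest matching that is a restriction of a level function of $f$. With $k=\nu+2$ we prove
$$\nu\ \le\ \log|\max T(f)|\ \le\ \min\Big\{O\big((k\log k)^5\log^9N\big),\ \ (\nu+1)\,2^{O(\sqrt{\log N})}\Big\}.$$
Nothing is assumed about the length of the prime implicants or the size of the domains. The earlier bound of this kind, for Boolean functions, has an exponent that grows exponentially with the length of the prime implicants. It follows that a class closed under restrictions and level functions either contains all matchings or has duals of quasi-polynomial size. In the second case its members can be identified with quasi-polynomially many queries, measured in $N$ and the length of a query. Whether quasi-polynomial can be replaced by polynomial remains open.

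**Keywords:** Monotone discrete functions, dualisation, minimal transversals, matchings, stable functions, identification.

## 1 Introduction

A monotone discrete function $f$ can be described by its set of minimal vectors $\min T(f)$ or by its set of maximal vectors $\max T(f)$. Passing from one description to the other is dualisation. For Boolean functions this is the problem of listing the minimal transversals of a hypergraph. Both sets also enter the identification of $f$ by queries, since every vector in either set has to be queried. Thus a function with a short list of minimal vectors can still be expensive to dualise and to identify.

Most work on these problems measures the cost in terms of both sets together, see Bioch and Ibaraki [5] and Fredman and Khachiyan [7]. In this paper we ask a structural question: *why is the dual of a function large, when it is large?*

Bioch [4] approached the growth of duals through *stable* functions, for which subsets of the minimal or maximal vectors never have duals larger than the two sets together. He asked how large this class is, and conjectured that it contains the regular functions. The conjecture fails for a simple reason (example 2): the prime implicants of a regular function can include a large matching. However, the dual of a regular function itself is small [11], and such a matching cannot be obtained from it by fixing variables. This suggests that the matchings that occur as *restrictions* govern the size of the dual.

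For Boolean functions whose prime implicants have length two, this is known. A graph without a large induced matching has polynomially many maximal independent sets, see Balas and Yu [3] and Alekseev [1]. Yolov [13] extended this to Boolean functions with $D$ prime implicants of length at most $r$. If the largest matching among the restrictions has $\nu$ pairs, he bounds the size of the dual by
$$\sum_{j\le \nu(2r-3)2^{r-2}}\binom Dj\binom r2^{j}. \tag{1}$$
The exponent in (1) exceeds the number $n$ of variables once $r$ reaches about $\log n$. Yolov also shows that the key step of his proof is false when $r$ is unbounded. We know of no earlier bound of this kind without a restriction on $r$.

We remove the restriction, and we allow arbitrary finite chains as domains. Theorem 1 says that $\nu$ and the logarithm of the size of the dual are polynomially related, up to logarithms of the size of $f$. Theorem 2 says that they are linearly related, up to a factor $N^{o(1)}$. For fixed $\nu$, theorem 1 improves on (1) as soon as $r$ exceeds a constant multiple of $\log\log N$. For fixed $\nu$ and $r$ the bound (1) is polynomial and remains the better one.

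In section 2 we define matchings in discrete functions and state the two theorems. Section 3 proves the linear bound by adding weights to the method of Alekseev and Yolov. Section 4 proves the quasi-polynomial bound by a different method: we show that each maximal vector is the outcome of a greedy procedure, run in an order that has a short description. Apart from standard facts, the only result we use is the theorem of Park and Pham [9] on thresholds. Section 5 gives the consequences for dualisation and identification.

## 2 Matchings in positive discrete functions

We follow the notation of [4]. Let $X=X_1\times\cdots\times X_n$ with $X_i=\{0,\dots,n_i\}$, and let $f:X\to\{0,\dots,m\}$ be *positive*, that is, non-decreasing. Put $T_j(f)=\{x\mid f(x)=j\}$, and
$$\min T(f)=\bigcup_{j\ge1}\min T_j(f),\qquad \max T(f)=\bigcup_{j<m}\max T_j(f).$$
The complements of the maximal vectors of $f$ are the minimal vectors of the dual $f^d$ [4, Theorem 1]. So $|\max T(f)|$ is the size of the dual. The *level function* $\lambda_j(f)$ is the binary function that equals 1 when $f\ge j$. Throughout,
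$$N=n\,|\min T(f)|+2,$$
and logarithms have base 2.

**Definition 1** A *$k$-matching* in $f$ consists of a level $j$, a vector $a\in X$, $k$ disjoint pairs of coordinates, and a value $b_i>a_i$ for each of these $2k$ coordinates, such that the following holds. If we raise $a_i$ to $b_i$ for the coordinates in a subset $I$ of the $2k$ coordinates, then the resulting vector has value at least $j$ if and only if $I$ contains one of the pairs. The *matching number* $\nu(f)$ is the largest such $k$, and is 0 if there is none.

For a Boolean function this says that $x_1x_2\vee\cdots\vee x_{2k-1}x_{2k}$ is obtained from $f$ by fixing variables. In the language of clutters it is a $kK_2$ minor.

**Lemma 1** *If $f$ is not constant, then $|\max T(f)|\ge2^{\nu(f)}$.*

**Proof** Raising exactly one coordinate of each pair gives $2^{\nu(f)}$ vectors of value less than $j$. The join of any two of them has value at least $j$. So they lie below distinct maximal false vectors of $\lambda_j(f)$, and these belong to $\max T(f)$. □

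Our results are converses of lemma 1.

**Theorem 1** *There is an absolute constant $c$ such that every non-constant positive discrete function $f$ satisfies, with $k=\nu(f)+2$,*
$$\log|\max T(f)|\le c\,(k\log k)^5\log^9N.$$

**Theorem 2** *There is an absolute constant $c$ such that every non-constant positive discrete function $f$ satisfies*
$$\log|\max T(f)|\le(\nu(f)+1)\,2^{c\sqrt{\log N}}.$$

**Example 1** The disjunction of $k$ conjunctions of length $t\ge2$ on disjoint sets of variables has matching number $k$ and $t^k$ maximal vectors. For $t\ge k$ we get $\log|\max T(f)|=\Theta(\nu\log N)$. So the dependence on $\nu$ in theorem 2 is best possible, and some dependence on $N$ is needed in both theorems. □

**Example 2** A Boolean function is regular if its variables are linearly ordered by strength. This property is inherited by restrictions, and $x_1x_2\vee x_3x_4$ does not have it. So regular functions have $\nu\le1$.

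Now let $f$ be the regular function of 14 variables that is true when at least two variables are 1. It has 91 minimal and 14 maximal vectors. Seven disjoint minimal vectors define a function with $128>91+14$ maximal vectors. Thus $f$ is not stable in the sense of [4], although its matching number is 1. □

### 2.1 Reduction to binary functions

Call a non-constant positive binary function *reduced* if every non-zero value of every variable occurs in some minimal vector.

**Lemma 2** *It suffices to prove theorems 1 and 2 for reduced functions.*

**Proof** A vector in $\max T_j(f)$ is a maximal false vector of $\lambda_{j+1}(f)$. This level function is non-constant unless the vector is the top of $X$. There are at most $|\min T(f)|$ distinct non-constant level functions. Their minimal vectors belong to $\min T(f)$, and their matching numbers are at most $\nu(f)$. So passing to level functions costs only $O(\log N)$ in the bounds.

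For a binary function, keep in each $X_i$ only 0 and the values that occur in minimal vectors. Rounding down to these values does not change the function, and it maps the maximal false vectors bijectively onto those of the restriction. The restriction is reduced, has the same minimal vectors, and has no larger matching number. □

**Notation** In sections 3 and 4, $f$ is reduced and has $D$ minimal vectors. A *literal* is a pair $(i,p)$ with $1\le p\le n_i$, and $V$ is the set of all literals. Since $f$ is reduced, $|V|\le nD$. We put
$$\ell=\lceil\log(D|V|+3)\rceil,$$
so that $\ell\ge2$ and $\ell=O(\log N)$.

We identify a vector $x$ with the set $\{(i,p)\mid p\le x_i\}$. The order on $X$ then becomes inclusion, and the join becomes union. A vector is true if and only if it contains a minimal vector. For a vector $x$ and a literal $z$:

- $x+z$ is the smallest vector that contains $x$ and $z$;
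- $x-z$ is the largest vector contained in $x$ that does not contain $z$.

We fix a linear order on $V$, to which the word "first" refers.

## 3 A bound linear in the matching number

We encode a maximal false vector by a short list of records. The encoding lowers the variables one step at a time, and forms a pair of literals whenever a step would destroy maximality. The resulting list of pairs is in essence a semi-matching of Yolov [13], and the random selection at the end plays the part of his matching theorem. What is new is a system of weights. It ensures that each minimal vector meets few of the pairs, however long that vector is.

**Proof of theorem 2** Put $k=\nu(f)+1$ and
$$h=\lceil\sqrt{\ell+3}\,\rceil,\qquad t=4h2^hk,\qquad \gamma=\frac1{2^ht}.$$

*The state.* We maintain vectors $a\subseteq y\subseteq b$ and a list of pairs of literals. The paired literals lie in distinct coordinates. If $(i,p)$ is paired, then $a_i=b_i=p-1$. For $a\subseteq x\subseteq b$, put $g(x)=1$ if adding one literal from each pair to $x$ gives a true vector for some choice of these literals. Otherwise put $g(x)=0$. The invariant is:

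$$y \text{ is maximal among the vectors } x \text{ with } a\subseteq x\subseteq b \text{ and } g(x)=0. \tag{2}$$

Initially $a$ and $b$ are the bottom and top of $X$, there are no pairs, and $y$ is the maximal false vector to be encoded.

The literals in $b\setminus a$ are *free*. A minimal vector of $f$ is *live* if all its literals are in $b$ or paired. Its *weight* is $2^{hs}$, where $s$ is the number of pairs it meets. A free literal is *frequent* if the live vectors containing it carry more than a fraction $\gamma$ of the total live weight.

*The steps.* As long as $a\ne b$ we do one of the following.

1. Suppose there is a frequent literal, and let $z$ be the first one. If $z\in y$, replace $a$ by $a+z$. Otherwise replace $b$ by $b-z$ and record the number of the step.
2. Suppose there is no frequent literal. Let $v$ be the first free literal that is the highest literal of $b$ in its coordinate, and put $y'=y-v$. If $y'$ satisfies (2) with $b-v$ in place of $b$, replace $b$ by $b-v$ and $y$ by $y'$.
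3. In the remaining case $v\in y$, and there is a literal $u=(i,y_i+1)\in b$ in another coordinate with $g(y'+u)=0$. By (2) we have $g(y+u)=1$. So some minimal vector $S$ lies in $y+u$ together with one literal from each pair. Since $g(y)=g(y'+u)=0$, it contains $u$ and $v$. Record the number of the step, $u$ and $S$. Add the pair $\{u,v\}$, add the unpaired literals of $S$ to $a$, and replace $y$ by $y'$. In the coordinates of $u$ and $v$, set $a$ and $b$ equal to $y'$.

Steps 1 and 2 clearly preserve (2). After step 3 the new function is $g(x+u)\vee g(x+v)$. It is 0 at $y'$. If $x$ strictly contains $y'$, then $x+v$ strictly contains the old $y$, so it is 1 at $x$. Hence (2) is preserved. Each step removes a free literal, so there are at most $|V|$ steps.

*Decoding.* The records determine the successive values of $a$, $b$ and the list of pairs. At the end $y=a=b$, and we can go backwards. Before step 3 the vector was $y'+v$. Before step 2 it was $y'+v$ if $g(y'+v)=0$, and $y'$ otherwise, by (2). Step 1 does not change it. So the records determine the original vector.

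*The weights.* The total live weight starts at $D$, and steps 1 and 2 do not increase it. In step 3 neither $u$ nor $v$ is frequent, so the total is multiplied by at most $1+2\cdot2^h\gamma=1+2/t$. Thus, while there are at most $t$ pairs, the total is at most $e^2D\le2^{\ell+3}\le 2^{h^2}$. In particular, a live vector meets at most $h$ pairs.

*Fewer than $t$ pairs are formed.* Suppose that $t$ pairs have been formed, and let $S_1,\dots,S_t$ be the recorded minimal vectors. Each $S_j$ consists of literals of $a$, both literals of pair $j$, and at most one literal from each other pair. So $S_j$ is live and meets at most $h$ pairs. Also $g(a)=0$.

Mark each pair independently with probability $1/(2h)$, and choose a random literal from each unmarked pair. Call pair $j$ *kept* if it is marked and all literals of $S_j$ in other pairs were chosen. This has probability at least
$$\frac1{2h}\Big(\frac{1-1/(2h)}2\Big)^h\ge\frac1{4h2^h}.$$
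So for some outcome at least $k$ pairs are kept. Add the chosen literals to $a$. Adding a kept pair as well gives a true vector, because it contains the corresponding $S_j$. Adding at most one literal from each kept pair gives a false vector, because $g(a)=0$. This is a $k$-matching, a contradiction.

*Counting.* A recorded step 1 multiplies the total weight by less than $1-\gamma$, and before such a step the total is at least 1. So there are at most $(\ell+4)/\gamma$ of these records. Each record has at most $2^{2\ell}$ possible forms. Therefore
$$\log|\max T(f)|=O\big(\ell\,(\ell/\gamma+t)\big)=O(\ell^2h4^hk)=k\,2^{O(\sqrt\ell)}.\qquad\square$$

## 4 A quasi-polynomial bound

The factor $2^h$ above arises because different minimal vectors may need opposite literals of the same pair. To prove theorem 1 we use another encoding.

In this section $f$ has no $k$-matching, where $k\ge2$. We fix a maximal false vector $y$ and put
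$$Z=\{(i,y_i+1)\mid y_i<n_i\}.$$
For each $x\in Z$ we choose a minimal vector $S_x\subseteq y+x$. It contains $x$. We put $Y_x=S_x-x$, so that $Y_x\subseteq y$ and $S_x=Y_x\cup\{x\}$.

A *piece* is a vector $Q-z$, where $Q$ is a minimal vector and $z$ is a literal. Let $\mathcal B_L$ be the set of unions of at most $L$ pieces. This set does not depend on $y$, and
$$|\mathcal B_L|\le(D|V|+1)^L\le2^{\ell L}. \tag{45}$$

### 4.1 Recovering a maximal vector from a ranking

**Definition 2** A vector $B$ is *good* for $x\in Z$ if $B+x$ is true and $B\cup Y_x$ is false.

Note that $B$ need not lie below $y$.

**Lemma 3** *Let $B_1,\dots,B_t$ be vectors such that, for each $x\in Z$, more than half of them are good for $x$. Then $y$ is determined by $f$ and $B_1,\dots,B_t$.*

**Proof** Let $s(z)$ be the number of $j$ for which $B_j+z$ is true. For $x\in Z$ and $w\in Y_x$ we have $s(x)>t/2>s(w)$. List the literals by non-decreasing $s$. Start with the bottom vector $C$, and for each literal $z$ in turn replace $C$ by $C+z$ if $C+z$ is false.

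We claim that $C$ stays inside $y$ and contains all literals of $y$ listed so far. If $z\in y$, then $C+z\subseteq y$ is false and $z$ is added. If $z\notin y$, let $x$ be the element of $Z$ in the coordinate of $z$. Then $s(z)\ge s(x)$, so all of $Y_x$ has been listed. Hence $C+z\supseteq S_x$ is true and $z$ is rejected. At the end $C=y$. □

We shall prove that for every distribution on $Z$, some union of few pieces is good for most of $Z$. Roughly, we take $k$ random vectors $S_x$ and try to make a matching out of them. This must fail, and the failure produces a piece whose addition makes many of the $S_x$ shorter. We repeat this until most $S_x$ have shrunk to $x$ alone. Two lemmas prepare the argument.

### 4.2 A reservoir

The pieces that we add may leave $y$. We must prevent them from combining with the vectors $Y_x$ into a true vector. The next lemma provides one vector $U$ that does this for all short unions of pieces simultaneously. The count of sole owners in its proof is in the spirit of the coding lemma of Paturi, Pudlák and Zane [10].

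**Lemma 4** *Let $\pi$ be a probability distribution on $Z$, let $L\ge3$ and $0<\delta\le1$, and put*
$$\Lambda=\ell(L+2),\qquad M=64\ell\Lambda\lceil4\Lambda/\delta\rceil.$$
*There is a union $U$ of at most $M$ vectors $Y_x$ such that:*

*a) every literal $z\notin U$ satisfies $\Pr_{x\sim\pi}[z\in Y_x]<4\ell/M$;*

*b) if $B\in\mathcal B_L$ and $B\cup U$ is false, then $\Pr_{x\sim\pi}[B\cup U\cup Y_x\text{ is true}]\le\delta$.*

**Proof** Put $G=64\ell\Lambda$ and $s=\lceil4\Lambda/\delta\rceil$. Let $\Gamma_1,\dots,\Gamma_G$ be independent *groups*, each the union of $s$ vectors $Y_x$ drawn independently from $\pi$. Let $U$ be the union of all groups, and $U_j$ the union of all groups except $\Gamma_j$. A group is the *sole owner* of a literal if it is the only group containing it. A literal $z$ is *light* if $\Pr[z\in\Gamma_1]<1/(8\Lambda)$. We exclude three events.

(i) *Property a) fails, or some literal that is not light lies in fewer than two groups.*

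A literal with $\Pr_x[z\in Y_x]\ge4\ell/M$ is missed by $U$ with probability at most $e^{-4\ell}$. A literal that is not light is missed by the first $G/2$ groups with probability at most $e^{-4\ell}$, and likewise by the last $G/2$. So (i) has probability at most $3\cdot2^\ell e^{-4\ell}<0.01$.

(ii) *For some minimal vector $Q$ and some $B'\in\mathcal B_{L+1}$, the set $A=Q\setminus B'$ lies in $U$, and more than $G/2$ groups are sole owners of a light literal of $A$.*

Fix $A$. Divide the groups into $16\ell$ classes of $4\Lambda$ groups each. If the event holds for $A$, some class contains more than $2\Lambda$ such sole owners. Fix a class and condition on all groups outside it. Let $A'$ be the set of light literals of $A$ that lie in none of these outside groups.

If the event holds for this class, we can cover $A'$ as follows. Take the first literal $z_1$ of $A'$ and a group $\Gamma_{j_1}$ of the class containing it. Then take the first literal $z_2$ of $A'\setminus\Gamma_{j_1}$ and a group $\Gamma_{j_2}$ containing it, and so on. Every sole owner must be used, so this takes more than $2\Lambda$ steps, with distinct indices.

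For a prescribed sequence $j_1,\dots,j_{2\Lambda}$, the literal $z_i$ depends only on $\Gamma_{j_1},\dots,\Gamma_{j_{i-1}}$. So the probability that $z_i\in\Gamma_{j_i}$ for all $i$ is at most $(8\Lambda)^{-2\Lambda}$. There are at most $(4\Lambda)^{2\Lambda}$ sequences and $16\ell$ classes, and by (45) at most $2^\Lambda$ sets $A$. Since $\Lambda\ge5\ell\ge10$, event (ii) has probability at most $16\ell\,2^{-\Lambda}<0.04$.

(iii) *For some $B\in\mathcal B_L$ and some $j$, the vector $B\cup U$ is false although $\Pr_x[B\cup U_j\cup Y_x\text{ is true}]\ge\delta/2$.*

Fix $B$ and $j$, and condition on $U_j$. Each of the $s$ draws in $\Gamma_j$ then makes the union true with probability at least $\delta/2$. So (iii) has probability at most $2^\Lambda Ge^{-\delta s/2}\le64\Lambda^22^\Lambda e^{-2\Lambda}<0.02$.

Choose the groups so that none of the three events occurs. Suppose b) fails for $B$. For each $x$ such that $B\cup U\cup Y_x$ is true, take a minimal vector $Q$ in this union, and put $A=Q\setminus(B\cup Y_x)$. Since $Y_x$ is a piece and (i) and (ii) do not occur, at least $G/2$ groups are sole owners of no literal of $A$. For each such group $\Gamma_j$, the vector $B\cup U_j\cup Y_x$ is true. Averaging over $j$ shows that (iii) occurs, a contradiction. □

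### 4.3 Replacing a choice by a random choice

We use the following theorem.

**Theorem 3** (Park and Pham [9]) *There is an absolute constant $c_1\ge1$ with the following property. Let $k\ge2$ and $0<p<1$, and let $\mathcal H$ be a non-empty family of non-empty subsets of a finite set, each of size at most $k$. Suppose there is no family $\mathcal G$ with $\sum_{G\in\mathcal G}p^{|G|}\le1/2$ such that every member of $\mathcal H$ contains a member of $\mathcal G$. Then a random subset that includes each element independently with probability $\min\{1,c_1p\log k\}$ contains a member of $\mathcal H$ with probability at least $1/2$.*

From now on
$$K=\lceil40c_1k\log k\rceil.$$

**Lemma 5** *Let $W$ be a false vector. Let $\sigma$ be a distribution with rational values on a finite set $I$, and let two vectors $A_u^0,A_u^1$ be given for each $u\in I$. Suppose that, with probability at least $1/2$, independent draws $u_1,\dots,u_k$ from $\sigma$ are distinct and*
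$$W\cup A_{u_1}^{e_1}\cup\dots\cup A_{u_k}^{e_k}\ \text{ is true for some }e\in\{0,1\}^k.$$
*Then for independent draws $u_1,\dots,u_K$ from $\sigma$ and independent fair bits $e_1,\dots,e_K$, the vector $W\cup A_{u_1}^{e_1}\cup\dots\cup A_{u_K}^{e_K}$ is true with probability at least $1/3$.*

**Proof** Represent $\sigma$ by the uniform distribution on a set $\Omega$ of $t$ copies of elements of $I$, where $t$ can be taken arbitrarily large. Let $\mathcal H$ consist of those subsets of $\Omega\times\{0,1\}$ that have at most $k$ elements, have distinct first components, and whose vectors together with $W$ have a true union. This family is non-empty and does not contain the empty set. Put $p=2k/t$.

Suppose that a family $\mathcal G$ as in theorem 3 exists. We may assume that each $G\in\mathcal G$ lies in a member of $\mathcal H$, and so has distinct first components. Also $G$ is not empty. The probability that $k$ draws from $\Omega$ include all first components of $G$ is at most $(k/t)^{|G|}\le p^{|G|}/2$. So the event in the hypothesis has probability at most $1/4$, a contradiction.

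By theorem 3, a random subset of expected size $4c_1k\log k\le K/10$ contains a member of $\mathcal H$ with probability at least $1/2$. It has more than $K$ elements with probability at most $1/10$. So a uniformly random $K$-element subset contains a member of $\mathcal H$ with probability at least $2/5$. For large $t$, the probability that $K$ independent draws are distinct is arbitrarily close to 1. □

### 4.4 Shortening the minimal vectors

We now fix the parameters
$$H=4\ell^2,\qquad L=33K^2H,\qquad\delta=\frac1{48K},$$
and take $\Lambda$ and $M$ from lemma 4. Then $M=O(K^5\ell^7)$, and
$$\rho:=\frac{4\ell}M\le\frac1{64L^2}\le\frac1{4096K^2H^2}. \tag{4}$$

**Lemma 6** *For every distribution $\pi$ on $Z$ with rational values, some vector in $\mathcal B_{L+M}$ is good for a subset of $Z$ of measure at least $3/4$.*

**Proof** Take $U$ from lemma 4. We construct in rounds an increasing sequence of false vectors $W=B\cup U$ with $B\in\mathcal B_L$. We start with $W=U$, which is false because $U\subseteq y$.

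*The state.* Each $x\in Z$ has a set $E_x$ of *deleted* literals, initially empty. We call $x$ *open* if
$$W\cup Y_x\text{ is false},\qquad W+x\text{ is false},\qquad W\cap E_x=\emptyset.$$
The sets $W$ and $E_x$ only grow, so an element that has ceased to be open stays so.

Each open $x$ has a vector $P_x\subseteq S_x$, disjoint from $E_x$, that is minimal subject to $W\cup P_x$ being true. Initially we choose any such vector. Since $W\cup Y_x$ is false, we have $x\in P_x$ and $x\notin W$. Let $R_x$ be the set of literals of $P_x\setminus W$ outside the coordinate of $x$. Since $W+x$ is false, $R_x$ is not empty. Note that $R_x\subseteq Y_x$.

Let $Q_x$ be a minimal vector of $f$ inside $W\cup P_x$. By the minimality of $P_x$ we have $P_x\subseteq Q_x$. Also $Q_x\cap E_x=\emptyset$. For $w\in R_x$, the vector
$$W\cup(P_x-w)=W\cup(Q_x-w) \tag{5}$$
is false. By (5), adding $P_x-w$ to $W$ amounts to adding one piece.

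*Choosing a literal.* Give each minimal vector $Q$ disjoint from $E_x$ the weight $|Q\cap R_x|^{\ell+1}$, and let $\Phi_x$ be the total weight. The vector $Q_x$ has weight $|R_x|^{\ell+1}\ge1$. The vectors with $|Q\cap R_x|\le|R_x|/2$ together weigh at most half as much, because $D\le2^\ell$. So at least $2/3$ of the weight lies on vectors that contain more than half of $R_x$. Hence some $w_x\in R_x$ lies in vectors of total weight at least $\Phi_x/3$. We fix such a $w_x$ at the start of each round.

*The update.* A round replaces $W$ by a false vector $W'\supseteq W$, chosen below. An open $x$ *succeeds* if $W'\cup(P_x-w_x)$ is true. In that case we add $w_x$ to $E_x$ and replace $P_x$ by $P_x-w_x$. Then, for every $x$ that is still open, we shrink $P_x$ until it is minimal with respect to $W'$.

The sets $R_x$ only shrink. So $\Phi_x$ never increases, and a success multiplies it by at most $2/3$. Initially $\Phi_x\le D|V|^{\ell+1}\le2^{2\ell^2}$, and $\Phi_x\ge1$ while $x$ is open. Therefore an open $x$ has had at most $2\ell^2/\log(3/2)\le H-1$ successes. Thus
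$$\text{each }x\text{ succeeds at most }H\text{ times, and }|E_x\cup\{w_x\}|\le H\text{ for open }x. \tag{6}$$

*Using the absence of a matching.* We stop when the open elements have measure less than $1/8$. Otherwise let $\sigma$ be $\pi$ conditioned on being open, so that $\sigma\le8\pi$. For open $u$ put
$$A_u^0=Y_u,\qquad A_u^1=P_u-w_u.$$

Draw $u_1,\dots,u_k$ from $\sigma$, and write $P_i$ and $w_i$ for $P_{u_i}$ and $w_{u_i}$. Since $w_i\notin U$, lemma 4a and (4) show that with probability at least $1-8k^2\rho\ge1/2$,
$$w_i\notin Y_{u_j}\quad\text{for all }i\ne j. \tag{7}$$

Assume (7). Then the $2k$ literals $u_i,w_i$ lie in distinct coordinates, for the following reasons.

- The $u_i$ are distinct, because $w_i\in Y_{u_i}$. Distinct elements of $Z$ lie in distinct coordinates.
- The vector $Y_{u_j}$ agrees with $y$ in the coordinate of $u_j$. So if $w_i$ with $i\neq j$ were in that coordinate, it would lie in $Y_{u_j}$. For $i=j$ the coordinates differ by the definition of $R_x$.
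- If $w_i$ and $w_j$ were in the same coordinate, the lower one would lie in both $Y_{u_i}$ and $Y_{u_j}$.

Consider
$$a=W\cup\bigcup_{i=1}^k\big((P_i-u_i)-w_i\big).$$
By (7), $a$ contains none of the $2k$ literals. Pair the coordinate of $u_i$ with that of $w_i$, and take the values of $P_i$ as the higher values in these two coordinates. Raising both coordinates of pair $i$ gives a vector that contains $W\cup P_i$, and so is true. Raising one coordinate of each pair gives a vector contained in $W\cup A_{u_1}^{e_1}\cup\dots\cup A_{u_k}^{e_k}$ for some $e$. If all these unions were false, we would have a $k$-matching. So one of them is true, and the hypothesis of lemma 5 holds.

*Choosing $W'$.* Suppose that at most $32KH$ rounds have been completed, each adding fewer than $K$ pieces. Then $B$ together with $K$ further pieces still belongs to $\mathcal B_L$.

Draw $u_1,\dots,u_K$ and $e_1,\dots,e_K$ as in lemma 5, and put
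$$W_i=W\cup A_{u_1}^{e_1}\cup\dots\cup A_{u_i}^{e_i}.$$
Let $\tau$ be the first $i$ for which $W_i$ is true. By lemma 5, $\Pr[\tau\le K]\ge1/3$. By lemma 4b, $\Pr[\tau=i,\ e_i=0]\le\frac12\cdot8\delta=1/(12K)$ for each $i$. Hence there is an index $i$ with
$$\Pr[\tau=i,\ e_i=1]\ge\frac1{4K}. \tag{8}$$
For this $i$, let $W'=W_{i-1}$ if that vector is false, and $W'=W$ otherwise.

Let the *gain* be the $\pi$-measure of the open elements that succeed. By (8), their expected $\sigma$-measure is at least $1/(2K)$. So the expected gain is at least $1/(16K)$.

Let the *loss* be the $\pi$-measure of the open $x$ for which $W'$ meets $E_x\cup\{w_x\}$. The literals of $E_x\cup\{w_x\}$ lie in $y\setminus W$. Such a literal can enter $W'$ only if it lies in some $Y_{u_j}$. By lemma 4a and (6), the expected loss is at most $8KH\rho$.

By (4) we have $16H\cdot8KH\rho\le1/(32K)$. So we can fix an outcome with
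$$\text{gain}-16H\cdot\text{loss}\ge\frac1{32K}. \tag{9}$$
This defines the round.

*The end.* By (6), the gains of all rounds add up to at most $H$. So (9) shows that we stop after at most $32KH$ rounds, and that the losses add up to at most $1/16$.

Consider the final $W$, which belongs to $\mathcal B_{L+M}$. An element $x$ for which $W$ is not good is of one of three kinds:

- it is still open, and these have measure less than $1/8$;
- it was counted in a loss, and these have measure at most $1/16$;
- $W\cup Y_x$ is true, and these have measure at most $\delta$ by lemma 4b.

The total is less than $1/4$. □

### 4.5 Proof of theorem 1

The last step is the majority argument of boosting [6], in the minimax form that Moran and Yehudayoff [8] used for sample compression.

Take $k=\nu(f)+2$. Since $\mathcal B_{L+M}$ is finite, lemma 6 extends by continuity to all distributions on $Z$. By the minimax theorem there is a distribution on $\mathcal B_{L+M}$ such that, for every $x\in Z$, a random vector is good for $x$ with probability at least $3/4$.

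Draw $6\ell$ vectors independently from this distribution. By Hoeffding's inequality, the probability that at most half of them are good for a given $x$ is at most $e^{-3\ell/4}<2^{-\ell}$. Since $|Z|\le2^\ell$, some outcome satisfies the hypothesis of lemma 3.

Thus every maximal false vector is determined by $6\ell$ members of $\mathcal B_{L+M}$. By (45),
$$\log|\max T(f)|\le6\ell^2(L+M)=O(K^5\ell^9).\qquad\square$$

## 5 Dualisation and identification

A *minor* of $f$ is obtained by restricting each $X_i$ to a non-empty subchain, discarding the variables left with one value, and taking a level function. We do not distinguish functions that differ only in the names of variables or values. Then $f$ has a $k$-matching if and only if $x_1x_2\vee\cdots\vee x_{2k-1}x_{2k}$ is a minor of $f$.

**Corollary 1** *Let $\mathcal C$ be a class of positive discrete functions that is closed under minors. Exactly one of the following holds.*

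*a) For every $k$, the class contains the matching with $k$ minimal and $2^k$ maximal vectors.*

*b) There is a constant $c$ such that $|\max T(f)|\le2^{c\log^9N}$ for all $f\in\mathcal C$.*

**Proof** If a) fails, then $\nu$ is bounded on $\mathcal C$, and theorem 1 gives b). Clearly a) excludes b). □

So in such a class the worst-case growth of the dual cannot lie strictly between quasi-polynomial and the exponential growth of matchings. For an individual function, theorem 2 gives the following statement, in which the exponent is sharp.

**Corollary 2** *Fix $\varepsilon>0$. If $|\max T(f)|\ge2^{N^\varepsilon}$, then $\nu(f)\ge N^{\varepsilon-o(1)}$ as $N\to\infty$.*

The proof of theorem 1 also gives an algorithm that either dualises $f$ or exhibits a reason why the dual is large.

**Corollary 3** *Given $k\ge2$ and the minimal vectors of $f$ with their values, one can either find a $k$-matching or list $\max T(f)$, in time $2^{O((k\log k)^5\log^9N)}$ times a polynomial in the length of the input.*

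**Proof** Suppose that a $k$-matching exists. For each pair, take a minimal vector of the level function below the vector in which that pair is raised. Use its values as the higher values of the pair. Replace $a$ by the join of these $k$ minimal vectors, each with its own two coordinates set to 0. The result is again a $k$-matching. So a search through $N^{O(k)}$ candidates finds a $k$-matching if there is one.

If there is none, reduce each non-constant level function as in lemma 2. Run the procedure of lemma 3 on all sequences of $6\ell$ members of $\mathcal B_{L+M}$. Carry the results back to $X$, and keep those that are maximal vectors of $f$. Add the top of $X$ if its value is less than $m$. □

Finally we consider identification by queries for function values. Angluin [2] used the matching to show that few minimal vectors do not guarantee few queries. The next result shows that, up to quasi-polynomial factors, there is no other obstacle.

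**Corollary 4** *Let $f$ be a non-constant positive discrete function. Put $k=\nu(f)+2$ and $\beta=1+\sum_i\lceil\log(n_i+1)\rceil$.*

*a) Every deterministic algorithm that identifies all positive functions from $X$ to $\{0,\dots,m\}$ asks at least $2^{\nu(f)}$ queries on $f$.*

*b) There is such an algorithm, which is not told $\nu(f)$, that asks at most $\beta\,2^{O((k\log k)^5\log^9N)}$ queries on $f$.*

**Proof** Increasing $f$ by 1 at a single vector of $\max T(f)$ gives another positive function. So every such vector must be queried, and a) follows from lemma 1.

For b) we use the scheme of [4, 5]. Let $g\le f\le h$ be the functions defined by the minimal and the maximal vectors found so far. While $g\ne h$, query a vector $u$ with $g(u)<h(u)$. If $f(u)>g(u)$, a binary search in each coordinate leads to a new minimal vector below $u$. Otherwise $f(u)<h(u)$, and it leads to a new maximal vector above $u$. Each new vector costs at most $\beta$ queries. Now apply theorem 1. □

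## 6 Conclusions

We have shown that a single parameter, the matching number, controls the size of the dual of a monotone discrete function. It determines the logarithm of that size up to a polynomial in itself and $\log N$, and also up to a factor $N^{o(1)}$. Neither statement needs a bound on the length of the prime implicants or on the domains. As a consequence, the minor-closed classes with duals of quasi-polynomial size are exactly those that omit a matching.

We have not obtained a polynomial bound for fixed matching number, and we do not expect the exponents in theorem 1 to be optimal. The largest duals we know have $\log|\max T(f)|=\Theta(\nu\log N)$, as in example 1. It remains open whether $|\max T(f)|\le N^{c(\nu)}$ holds for some function $c$, even for Boolean functions with $\nu=1$.
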